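# Dynamic Thresholding with Memory: Which Generalized Means Make Pruning Unnecessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic thresholding algorithm with memory (DTAM) of Sun, Zhao, Zhou and Huang accumulates past gradients with a forgetting factor $\beta$ and lets a generalized mean decide how many indices to select. It prunes by quadratic programming when its index set exceeds a budget $k$. We ask for which means the index set stays proportional to the true sparsity $s$ without pruning. We identify a property of the selection rule under which DTAM recovers every $s$-sparse vector with $O(\kappa s)$ indices, provided the budget accommodates them. Here $\kappa$ is the restricted condition number. The result holds for every $\beta\in[0,1]$, is stable under noise, and has constants independent of $\beta$. For $\beta>0$ and means given by symmetric norms, we prove a lower bound of the same form. The worst-case number of indices for the $\ell$-th power mean with $\ell>2$ has exact order $\kappa^{\ell/(\ell-2)}s$. For $\ell<2$ and for the log-sum-exp mean, a 2-sparse vector can exhaust an arbitrarily large budget, however small the prescribed restricted isometry bound.

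## 1. Introduction

Many reconstruction tasks in signal and image processing lead to the linear model
$$y=Ax+\nu, \tag{1.1}$$
in which $A\in\mathbb R^{m\times n}$ and $y$ are known, $\nu$ is noise, and $x$ has at most $s$ nonzero entries. A compressible signal fits this model once the contribution of its tail is moved into $\nu$.

Thresholding methods for (1.1) keep at most $k$ indices and prune at every iteration. Examples are hard thresholding pursuit [6] and relaxed optimal $k$-thresholding pursuit [15], which prunes by solving a quadratic program. Greedy methods such as orthogonal matching pursuit (OMP) never discard an index, so their analysis must bound how many indices they collect. Zhang [14] proved that OMP needs only $O(s)$ indices under the restricted isometry property (RIP). Cohen, Dahmen and DeVore [4] gave a simpler proof that covers weak selection. Rules taking several indices at once are studied in [1, 13, 16]. All these methods use only the current gradient.

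Sun, Zhao, Zhou and Huang [12] combined the two approaches in DTAM. Its search direction is a sum of all past gradients, discounted by $\beta$. A generalized mean and a parameter $\gamma$ determine how many entries of this direction are selected. The hypotheses of their error bound [12, Theorem 3.5] force $\delta_{3k}<g^2/4$ and $\beta<g^2$, where $g\le\gamma/\sqrt k$ for their smooth means and $g=\gamma$ for the Euclidean norm. In particular, the values $\gamma=0.1$ and $\beta=0.4$ used in their experiments are not covered. They remark that the choice of mean should affect performance [12, Remark 3.6].

In practice $s$ is unknown and $k$ is an upper estimate. Until its index set outgrows $k$, DTAM is a greedy method with memory. This suggests the following question.

> For which means does DTAM finish within this phase, with a number of indices governed by $s$ rather than by $k$?

The answer depends on how much energy a rule allows in entries far larger than the last entry it selects. We call a rule *balanced* when this energy is small (Definition 2.3). There are three results.

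(i) With a sufficiently balanced rule and a budget $k\ge C\kappa s$, DTAM stops without pruning, and its output is exact in the absence of noise. Neither $C$ nor the noise constant depends on $\beta\in[0,1]$ (Theorem 3.4).

(ii) For $\beta>0$ and every symmetric norm, the worst-case ratio of the number of indices to $s$ is bounded above and below in terms of the same balance function (Theorem 4.2).

(iii) For the usual means this ratio is given in Table 1 (Theorem 4.3 and Corollary 4.4).

**Table 1.** Worst-case ratio for $\kappa\le K$, with $K>1$, $0<\beta\le1$ and $0<\gamma<1$.

| Mean | Number of indices divided by $s$ |
|---|---|
| Symmetric smooth means of [12], such as log-sum-exp | unbounded |
| Power mean, $1\le\ell<2$ | unbounded |
| $\ell=2$ and $\gamma>2\sqrt K/(K+1)$ | unbounded |
| $\ell=2$ and $\gamma\le1/(12\sqrt K)$ | $\Theta(K)$ |
| $2<\ell<\infty$ | $\Theta(K^{\ell/(\ell-2)})$ |
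| $\ell=\infty$ | $\Theta(K)$ |

Two other lines of work are close to this one. The Euclidean rule is Dörfler's bulk criterion [5]. Gantumur, Harbrecht and Stevenson [8] showed that, with a bulk parameter below $\kappa^{-1/2}$, it gives adaptive wavelet methods optimal rates without coarsening. Result (i) is a counterpart for sparse recovery with memory. Accumulated gradients appear in inverse scale space methods [2], in their greedy version due to Moeller and Zhang [10], and in the support exploration algorithm [11].

The proofs in [4, 14] rest on a guaranteed decrease of the residual at each iteration. With memory, a selected index need not correlate with the current residual at all. We instead bound the selection threshold from below and count the indices through a maximal inequality.

Section 2 collects the inequalities, the means and the algorithm. Section 3 proves the upper bounds, Section 4 constructs the worst cases, and Section 5 concludes.

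## 2. Preliminaries and Algorithm

We use the notation in Table 2.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\overline U$ | Complement of the index set $U$ |
| $v_U$ | Vector equal to $v$ on $U$ and to zero elsewhere |
| $z_{[i]}$ | The vector $z_{\{1,\dots,i\}}$ |
| $\mathcal L_q(v)$ | Indices of $q$ largest magnitudes of $v$, with ties broken arbitrarily |
| $\mathbf e$ | Vector of ones |
| $u\circ v$ | Entrywise product |
| $j\vee j'$ | Maximum of $j$ and $j'$ |

### 2.1. Basic inequalities

**Definition 2.1** [3]. The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$$
for all $k$-sparse $v$. When $\delta_k<1$, we write $\mu=1-\delta_k$, $L=1+\delta_k$ and $\kappa=L/\mu$.

Any $k$ columns of $A$ form a matrix of norm at most $\sqrt L$. Hence
$$\|(A^Tv)_U\|_2^2\le L\|v\|_2^2\qquad\text{for } |U|\le k. \tag{2.1}$$

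The next identity is a variant of Hardy's inequality [9].

**Lemma 2.2.** *For $v\in\mathbb R^n$ and $X>0$, let*
$$\varphi_v(X)=\max_U\frac{\|v_U\|_1}{X+\mu\|v_U\|_2^2}.$$
*Then $\varphi_v$ is nonincreasing and $\int_0^\infty\varphi_v(X)^2\,dX=\|v\|_0/\mu$.*

**Proof.** Monotonicity is clear. For $u>0$, we have $\varphi_v(X)>u$ exactly when $uX<\sum_i(|v_i|-u\mu v_i^2)_+$. Integrating over level sets gives
$$\int_0^\infty\varphi_v(X)^2\,dX=2\sum_i\int_0^\infty(|v_i|-u\mu v_i^2)_+\,du.$$
Each nonzero entry contributes $1/\mu$. ∎

### 2.2. Generalized means and selection rules

A *selection rule* assigns to each nonzero vector $z$ with $z_1\ge\dots\ge z_k\ge0$ an index $q(z)$ such that $z_{q(z)}>0$. For a mean $f$ and $\gamma\in(0,1]$, the rule of [12] is
$$q(z)=\min\left\{i\ge1:\ f\!\left(\frac{z_{[i]}}{\|z\|_2}\right)\ge\gamma f\!\left(\frac z{\|z\|_2}\right)\right\}. \tag{2.2}$$

**Definition 2.3.** Let $\Lambda\ge1$ and $\eta\ge0$. A rule is *$(\Lambda,\eta)$-balanced* if, for all $z$,
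$$\sum_{i:\ z_i>\Lambda z_{q(z)}}z_i^2\le\eta^2\|z\|_2^2. \tag{2.3}$$

For example, the rule that takes all entries with $z_i\ge\gamma z_1$, as in [1, 16], is $(1/\gamma,0)$-balanced.

We consider two classes of means. The first consists of the *symmetric norms*: norms on finitely supported sequences that are invariant under permutations and sign changes. Such a norm is nondecreasing in each $|z_i|$. Up to a factor that does not affect (2.2), the power means are the norms $\|z\|_\ell$. For a symmetric norm $f$ and fixed $\gamma$, put
$$\Lambda_f(\eta)=\inf\{\Lambda\ge1:\ \text{(2.2) is $(\Lambda,\eta)$-balanced for every }k\}\in[1,\infty].$$

**Lemma 2.4.** *Let $f=\|\cdot\|_\ell$. The rule (2.2) is $(1,\gamma)$-balanced for $\ell=2$ and $(1,0)$-balanced for $\ell=\infty$. If $2<\ell<\infty$, $\gamma<1$ and $c=\gamma^\ell/(1-\gamma^\ell)$, then for $\eta>0$,*
$$c(\eta^{-2}-2)\le\Lambda_f(\eta)^{\ell-2}\le\max\{1,c\eta^{-2}\}. \tag{2.4}$$

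**Proof.** Write $q=q(z)$. Only indices $i<q$ occur in (2.3), and minimality gives $\|z_{[q-1]}\|_\ell<\gamma\|z\|_\ell$. This settles $\ell=2$. For $\ell=\infty$ we have $q=1$.

For $2<\ell<\infty$, minimality gives
$$\sum_{i<q}z_i^\ell\le c\sum_{i\ge q}z_i^\ell\le cz_q^{\ell-2}\|z\|_2^2.$$
An entry $z_i>\Lambda z_q$ satisfies $z_i^2\le z_i^\ell/(\Lambda z_q)^{\ell-2}$. So the left side of (2.3) is at most $c\Lambda^{2-\ell}\|z\|_2^2$, which proves the upper bound.

The lower bound is trivial unless $c(\eta^{-2}-2)>1$. In that case take any $a>1$ with $a^{\ell-2}<c(\eta^{-2}-2)$. Let $z$ consist of $a$ followed by $\lfloor a^\ell/c\rfloor+1$ ones. Then $q\ge2$ and
$$\|z\|_2^2\le a^2(2+a^{\ell-2}/c)<a^2/\eta^2.$$
Thus (2.3) fails for every $\Lambda<a$. ∎

The second class consists of the *smooth means*
$$f(z)=\Gamma(z)-\Gamma(0),\qquad\Gamma(z)=\Psi^{-1}\Big(\theta\sum_{i=1}^k\phi(z_i)\Big),\qquad z\in[0,1]^k. \tag{2.5}$$
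Here $\theta>0$, and $\phi,\Psi$ are convex $C^2$ functions with positive derivatives that do not depend on $k$. They satisfy $\phi(0)>0$ and $\tau\Psi\Psi''\le(\Psi')^2$ for some $\tau>0$. This class contains the means of [12, Lemma 2.5] with equal weights and a common inner function. The log-sum-exp mean used in the experiments of [12] is the case $\phi=\Psi=\exp$.

**Lemma 2.5.** *For a smooth mean there is a constant $C_f$, independent of $k$, such that*
$$C_f^{-1}\frac{\|z'\|_1}{\|z\|_1}\le\frac{f(z')}{f(z)}\le C_f\frac{\|z'\|_1}{\|z\|_1}\qquad(z,z'\in[0,1]^k,\ z\ne0).$$

**Proof.** We have $\partial_if(z)=\theta\phi'(z_i)/\Psi'(\Gamma(z))$ and $\theta k\phi(0)\le\Psi(\Gamma(z))\le\theta k\phi(1)$. On the range of $\Gamma$, we also have $0\le(\ln\Psi')'\le\tau^{-1}(\ln\Psi)'$. So any two values of the partial derivatives on $[0,1]^k$ are within the factor
$$C_f=\frac{\phi'(1)}{\phi'(0)}\left(\frac{\phi(1)}{\phi(0)}\right)^{1/\tau}$$
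of each other. Integrate along the segments from $0$ to $z$ and to $z'$. ∎

### 2.3. Algorithm

We state DTAM for an arbitrary selection rule, with the residual stopping criterion suggested in [12]. We also allow $\beta=1$.

**Algorithm (DTAM).** Given $A$, $y$, a budget $k\le n$, a factor $\beta\in[0,1]$ and a tolerance $\varepsilon\ge0$, start from $x^0=0$, $S^0=\emptyset$ and $r^{-1}=0$. For $p=0,1,\dots$, stop if $\|y-Ax^p\|_2\le\varepsilon$. Otherwise carry out iteration $p$:

- **S1.** Put $r^p=\beta r^{p-1}+A^T(y-Ax^p)$. Let $z^p$ list its $k$ largest magnitudes in nonincreasing order. Set $\Omega^p=\mathcal L_{q(z^p)}(r^p)$, or $\Omega^p=\emptyset$ if $r^p=0$. Put $u^p=x^p+(r^p)_{\Omega^p}$.
- **S2.** Put $V^p=S^p\cup\Omega^p$. If $|V^p|\le k$, set $S^{p+1}=V^p$. Otherwise *prune*: set $S^{p+1}=\mathcal L_k(u^p\circ w^p)$, where $w^p$ solves
$$\min\{\|y-A(u^p\circ w)\|_2^2:\ \operatorname{supp}(w)\subseteq V^p,\ \mathbf e^Tw=k,\ 0\le w\le\mathbf e\}.$$
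- **S3.** Let $x^{p+1}$ minimize $\|y-Au\|_2$ over vectors $u$ supported in $S^{p+1}$.

**Remark 2.6.** In S2, [12] writes $\operatorname{supp}(x^p)$ in place of $S^p$. We keep an index even if its least-squares coefficient is exactly zero, and our upper bounds use this convention. If $\delta_k<1$, each coefficient is a nonzero linear functional of $y$. The two versions therefore agree for all $y$ outside finitely many hyperplanes.

They also agree almost surely for Gaussian $A$ with $m\ge k$ and fixed $x,\nu$ with $\|\nu\|_2\le\varepsilon$. Indeed, if an index set misses part of $\operatorname{supp}(x)$, then $y$ has a density conditionally on the columns in that set. If the set contains $\operatorname{supp}(x)$, the algorithm stops on reaching it.

## 3. Support and error bounds of DTAM

Throughout this section, $x$ is $s$-sparse with support $S$, where $s\ge1$, and $\delta_k<1$. We assume that
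$$\|\nu\|_2^2\le(1-\omega)\varepsilon^2\quad\text{for some }\omega\in(0,1],\qquad\text{and put }\bar\kappa=\kappa/\omega. \tag{3.1}$$
For example, $\varepsilon=2\|\nu\|_2$ permits $\omega=3/4$, and $\nu=0$ permits $\omega=1$ with $\varepsilon=0$. We also assume that the rule is $(\Lambda,\eta)$-balanced with $6\eta\sqrt{\bar\kappa}<1$, and put
$$C_0=\frac{8\Lambda}{1-6\eta\sqrt{\bar\kappa}}.$$

Call $P\ge0$ *admissible* if iteration $P$ is carried out, no earlier iteration prunes, and $|S^P\cup S|\le k$. Fix such a $P$. Then $S^0\subseteq\dots\subseteq S^P$.

For $j\le P$, let $\Pi_j$ project orthogonally onto the orthogonal complement of the columns indexed by $S^j$. Thus $y-Ax^j=\Pi_jy$ and $\Pi_j\Pi_{j'}=\Pi_{j\vee j'}$. Put
$$E_j=\|\Pi_jy\|_2^2,\qquad F_j=\|\Pi_jAx\|_2^2,\qquad G_j=\langle\Pi_jy,Ax\rangle.$$
We can write $\Pi_jAx=A\xi^j$, where $\xi^j$ agrees with $x$ outside $S^j$. All the vectors $\xi^j$ are supported in $S^P\cup S$. Since $E_j>\varepsilon^2$, the RIP and the polarization step of [4, Lemma 2.2] give
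$$F_j\ge\mu\|\xi^j\|_2^2\ge\mu\|x_{\overline{S^j}}\|_2^2,\qquad
2G_j=E_j+F_j-\|\Pi_j\nu\|_2^2\ge\omega E_j+F_j>0. \tag{3.2}$$
In particular, $\langle r^p,x\rangle=\sum_{j\le p}\beta^{p-j}G_j>0$, so $r^p\ne0$ for $p\le P$.

For the next three lemmas let $\beta>0$. Put $\alpha_j=\beta^{-j}$ and, for $p\le P$,
$$t_p=\sum_{j\le p}\alpha_j,\qquad Y^p=\sum_{j\le p}\alpha_j\Pi_jy,\qquad N_p=\|Y^p\|_2^2,\qquad M^p=\sum_{j\le p}\alpha_jx_{\overline{S^j}}.$$
The rescaled search direction and its selection threshold are
$$\rho^p=A^TY^p=\beta^{-p}r^p,\qquad\lambda_p=\min_{i\in\Omega^p}|\rho_i^p|>0.$$
Set $\rho^{-1}=0$ and $t_{-1}=0$. An entry of $\rho$ stops changing once its index is selected:
$$\rho_i^p=\rho_i^a\qquad(i\in S^{a+1},\ a<p\le P). \tag{3.3}$$

The first lemma bounds the threshold from below. The thresholds need not be monotone, so the proof cuts the history at the times when they were small.

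**Lemma 3.1.** *For every $p\le P$,*
$$\frac1{\lambda_p}\le C_0\psi_p,\qquad\text{where}\quad\psi_p=\frac{\|M^p\|_1}{\omega N_p+\mu\|M^p\|_2^2}.$$

**Proof.** Put $\bar\lambda=\Lambda\lambda_p$ and $W=\{i:|\rho_i^p|>\bar\lambda\}\subseteq\Omega^p$. By (2.3) and (2.1),
$$\|\rho_W^p\|_2\le\eta\sqrt{LN_p}. \tag{3.4}$$
Define $D_p=\sum_{j,j'\le p}\alpha_j\alpha_{j'}F_{j\vee j'}$. Expanding the squares and using (3.2), we obtain
$$N_p=\sum_{j,j'\le p}\alpha_j\alpha_{j'}E_{j\vee j'},\qquad
\mu\|M^p\|_2^2=\mu\sum_{j,j'\le p}\alpha_j\alpha_{j'}\|x_{\overline{S^{j\vee j'}}}\|_2^2\le D_p. \tag{3.5}$$

Call a time $j\le p$ *low* if $\lambda_j\le\bar\lambda$. The time $p$ is low. Partition $\{0,\dots,p\}$ into blocks $\mathcal I=\{a+1,\dots,b\}$ in which $b$ is the only low time. Then $a$ is low or equals $-1$. For each block put
$$\zeta^{\mathcal I}=\sum_{j\in\mathcal I}\alpha_j\xi^j,\qquad\Delta^{\mathcal I}=\rho^p-\rho^a.$$
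We estimate $\Sigma=\sum_{\mathcal I}\langle\Delta^{\mathcal I},\zeta^{\mathcal I}\rangle$ from both sides.

We have $\langle A^T\Pi_{j'}y,\xi^j\rangle=G_{j\vee j'}>0$, and the expansion of $\Sigma$ contains every pair $j\le j'\le p$. Hence
$$\Sigma\ge\frac12\sum_{j,j'\le p}\alpha_j\alpha_{j'}G_{j\vee j'}\ge\frac14(\omega N_p+D_p). \tag{3.6}$$

For the upper bound, fix a block. If $i\notin S^{a+1}$, then $|\rho_i^a|\le\bar\lambda$. There are three kinds of indices.

**Case 1:** $i\in S^{a+1}$. Then $\Delta_i^{\mathcal I}=0$ by (3.3).

**Case 2:** $i\in W_{\mathcal I}:=S^b\setminus S^{a+1}$. This index was selected at a time $j$ with $a<j<b$, which is not low. So $|\rho_i^p|=|\rho_i^j|\ge\lambda_j>\bar\lambda$, and $|\Delta_i^{\mathcal I}|\le2|\rho_i^p|$. The sets $W_{\mathcal I}$ are disjoint subsets of $W$.

**Case 3:** $i\notin S^b$. Then $|\Delta_i^{\mathcal I}|\le2\bar\lambda+|(\rho_W^p)_i|$ and $\zeta_i^{\mathcal I}=x_i\sum_{j\in\mathcal I}\alpha_j$. For fixed $i$, the sum of $|\zeta_i^{\mathcal I}|$ over the blocks in which this case occurs is at most $|M_i^p|$.

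Adding these contributions and applying the Cauchy–Schwarz inequality gives
$$\Sigma\le2\bar\lambda\|M^p\|_1+\|\rho_W^p\|_2\left(\|M^p\|_2+2\Big(\sum_{\mathcal I}\|\zeta^{\mathcal I}\|_2^2\Big)^{1/2}\right).$$
By the RIP,
$$\mu\sum_{\mathcal I}\|\zeta^{\mathcal I}\|_2^2\le\sum_{\mathcal I}\|A\zeta^{\mathcal I}\|_2^2=\sum_{\mathcal I}\sum_{j,j'\in\mathcal I}\alpha_j\alpha_{j'}F_{j\vee j'}\le D_p.$$
Together with (3.4) and (3.5), this yields
$$\Sigma\le2\bar\lambda\|M^p\|_1+3\eta\sqrt{\kappa N_pD_p}
\le2\bar\lambda\|M^p\|_1+\tfrac32\eta\sqrt{\bar\kappa}\,(\omega N_p+D_p).$$
Comparison with (3.6) gives
$$(1-6\eta\sqrt{\bar\kappa})(\omega N_p+D_p)\le8\Lambda\lambda_p\|M^p\|_1.$$
The lemma now follows from (3.5). ∎

We next relate the thresholds to the number of indices. As a bookkeeping convention put $E_{P+1}=0$, and define
$$Z_p=\sum_{j\le p}t_j^2(E_j-E_{j+1}),\qquad X_p=\frac{N_p}{t_p^2},\qquad\psi_j^*=\max_{j\le p\le P}\psi_p.$$
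Also put $Z_{-1}=0$, $X_{P+1}=0$ and $t_{P+1}^{-2}=0$. By (3.5) and summation by parts,
$$N_p=\sum_{j\le p}(t_j^2-t_{j-1}^2)E_j=Z_p+t_p^2E_{p+1}. \tag{3.7}$$
For $p<P$ this gives $N_{p+1}=Z_p+t_{p+1}^2E_{p+1}$. Consequently,
$$X_p-X_{p+1}=Z_p(t_p^{-2}-t_{p+1}^{-2})\ge0\qquad(0\le p\le P). \tag{3.8}$$

**Lemma 3.2.** *If $S^P\subseteq T\subseteq V^P$ and $|T|\le k$, then*
$$|T|\le C_0^2L\sum_{j=0}^P(Z_j-Z_{j-1})(\psi_j^*)^2.$$

**Proof.** Let $n_j=|S^{j+1}\setminus S^j|$ for $j<P$, and let $n_P=|T\setminus S^P|$. For $p<P$ we have $\Pi_{p+1}Y^p=t_p\Pi_{p+1}y$. By (3.7), the vector $(I-\Pi_{p+1})Y^p$ therefore has squared norm $Z_p$. It has the same inner products as $Y^p$ with the columns indexed by $S^{p+1}$. Thus (2.1) gives
$$\|\rho^p_{S^{p+1}}\|_2^2\le LZ_p\qquad(p<P). \tag{3.9}$$
Also, $\|\rho_T^P\|_2^2\le LN_P=LZ_P$. By (3.3), it follows that
$$\sum_{j\le p}n_j\lambda_j^2\le LZ_p\qquad(0\le p\le P).$$
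The sequence $(\psi_j^*)^2$ is nonincreasing. Lemma 3.1 and summation by parts now give
$$|T|=\sum_jn_j\le C_0^2\sum_jn_j\lambda_j^2(\psi_j^*)^2\le C_0^2L\sum_j(Z_j-Z_{j-1})(\psi_j^*)^2.\qquad∎$$

The last lemma is a maximal inequality whose constant does not depend on the weights $\alpha_j$.

**Lemma 3.3.** *We have* $\displaystyle\sum_{j=0}^P(Z_j-Z_{j-1})(\psi_j^*)^2\le\frac{4s}{\omega\mu}$.

**Proof.** Put $v=M^P$, which is $s$-sparse. The decomposition $M^p=v_{S^p}+t_px_{\overline{S^p}}$ has disjoint supports, so
$$\psi_p\le\varphi_v(\omega N_p)+\frac{b_p}{t_p},\qquad b_p:=\varphi_x(\omega X_p). \tag{3.10}$$

For $p\ge j$, (3.7) gives $N_p\ge N_j\ge Z_j$. Since $\varphi_v$ is nonincreasing, Lemma 2.2 yields
$$\sum_j(Z_j-Z_{j-1})\max_{p\ge j}\varphi_v(\omega N_p)^2\le\int_0^\infty\varphi_v(\omega X)^2\,dX\le\frac s{\omega\mu}.$$

By (3.8), the sequence $b_p$ is nondecreasing. Hence, for $p\ge j$,
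$$\frac{b_p^2}{t_p^2}=b_p^2\sum_{i=p}^P(t_i^{-2}-t_{i+1}^{-2})\le\sum_{i=j}^Pb_i^2(t_i^{-2}-t_{i+1}^{-2}).$$
Exchanging the order of summation, and using (3.8) and Lemma 2.2, we get
$$\sum_j(Z_j-Z_{j-1})\max_{p\ge j}\frac{b_p^2}{t_p^2}
\le\sum_{i=0}^P\varphi_x(\omega X_i)^2(X_i-X_{i+1})\le\frac s{\omega\mu}.$$
Combine the two estimates through (3.10) and $(a+b)^2\le2a^2+2b^2$. ∎

We can now prove the main upper bound.

**Theorem 3.4.** *Let $y=Ax+\nu$ with $x$ being $s$-sparse. Suppose that $\delta_k<1$, that (3.1) holds, and that the rule is $(\Lambda,\eta)$-balanced with $6\eta\sqrt{\bar\kappa}<1$. Put*
$$B=\frac{256\,\Lambda^2\bar\kappa}{(1-6\eta\sqrt{\bar\kappa})^2},$$
*and assume $k\ge(B+1)s$. Then, for every $\beta\in[0,1]$, all iterations of DTAM satisfy*
$$|V^p|\le Bs.$$
*In particular, DTAM never prunes. It stops after finitely many iterations at a vector $\hat x$ with*
$$\|\hat x-x\|_2\le\frac{\varepsilon+\|\nu\|_2}{\sqrt{1-\delta_k}}. \tag{3.11}$$

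**Proof.** We proceed in three parts.

*Part I. If $P$ is admissible, every set $T$ as in Lemma 3.2 has $|T|\le Bs$.*

For $\beta>0$, Lemmas 3.2 and 3.3 give $|T|\le4C_0^2\bar\kappa s=Bs$.

For $\beta=0$, put $\lambda_p=\min_{i\in\Omega^p}|r_i^p|$ and $v=x_{\overline{S^p}}$. Since $r^p$ vanishes on $S^p$, (3.2), (2.3) and (2.1) give
$$\tfrac12(\omega E_p+\mu\|v\|_2^2)\le G_p=\langle r^p,v\rangle\le\Lambda\lambda_p\|v\|_1+\eta\sqrt{LE_p}\,\|v\|_2.$$
The last term is at most $\tfrac12\eta\sqrt{\bar\kappa}(\omega E_p+\mu\|v\|_2^2)$. Therefore $1/\lambda_p\le C_0\varphi_x(\omega E_p)$.

Apply (2.1) to $(\Pi_p-\Pi_{p+1})y$ for $p<P$, and to $\Pi_Py$ for $p=P$. With $n_p$ and $E_{P+1}=0$ as before, this gives $n_p\lambda_p^2\le L(E_p-E_{p+1})$. Lemma 2.2 then yields
$$|T|\le C_0^2L\sum_p\varphi_x(\omega E_p)^2(E_p-E_{p+1})\le C_0^2\bar\kappa s\le Bs.$$

*Part II. All iterations satisfy $|V^p|\le Bs$.*

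Suppose that iteration $P$ is carried out and that $|V^j|\le Bs$ for $j<P$. Then no pruning has occurred and $|S^P\cup S|\le(B+1)s\le k$. So $P$ is admissible. If $|V^P|>k$, we could choose $|T|=k>Bs$, contrary to Part I. Hence we may take $T=V^P$, which completes the induction.

*Part III. Termination and the error bound.*

Suppose DTAM never stops. The nested sets $S^p$ are then constant from some time $p_0$ on. The vector $A^T\Pi_{p_0}y$ vanishes on $S^{p_0}$ and is nonzero by (3.2). If $\beta=0$, a new index is selected at once. If $0<\beta\le1$, then
$$\rho^p=\rho^{p_0}+(t_p-t_{p_0})A^T\Pi_{p_0}y,\qquad t_p\to\infty,$$
so all largest entries of $\rho^p$ in modulus eventually lie outside $S^{p_0}$. Both cases contradict the choice of $p_0$.

Finally, $\hat x-x$ is $k$-sparse and $\|A(\hat x-x)\|_2\le\varepsilon+\|\nu\|_2$. This proves (3.11). ∎

For the Euclidean mean, the number of iterations is also bounded independently of $s$ and $k$.

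**Corollary 3.5.** *Let $f=\|\cdot\|_2$ and $0\le\beta<1$. Assume the hypotheses of Theorem 3.4 with $(\Lambda,\eta)=(1,\gamma)$. Whenever iteration $p$ is carried out,*
$$\varepsilon^2<\|y-Ax^p\|_2^2\le\left(1-\frac{\gamma^2(1-\beta^2)}{\bar\kappa}\right)^p\|y\|_2^2.$$

**Proof.** Let $P$ be the last iteration and let $p<P$. First suppose $\beta>0$. The $k$-sparse vector $\zeta=\sum_{j\le p}\alpha_j\xi^j$ satisfies $\|A\zeta\|_2^2=D_p$ and
$$\langle\rho^p,\zeta\rangle\ge\tfrac12(\omega N_p+D_p)\ge\sqrt{\omega\mu N_p}\,\|\zeta\|_2.$$
The first inequality shows that $\zeta\ne0$. So the $k$ largest entries of $\rho^p$ have squared norm at least $\omega\mu N_p$. The selection rule and (3.9) give $Z_p\ge\gamma^2N_p/\bar\kappa$. Since $t_p\le\beta t_{p+1}$, (3.8) implies
$$X_{p+1}\le\left(1-\gamma^2(1-\beta^2)/\bar\kappa\right)X_p.$$
Now use $X_0=\|y\|_2^2$ and the inequality $E_p\le X_p$, which follows from (3.7).

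If $\beta=0$, testing $r^p$ against $\xi^p$ gives $\|z^p\|_2^2\ge\omega\mu E_p$ in the same way. Hence $L(E_p-E_{p+1})\ge\|r^p_{\Omega^p}\|_2^2\ge\gamma^2\omega\mu E_p$. ∎

**Remark 3.6.** A matrix with independent $N(0,1/m)$ entries has $\delta_k\le1/5$ with high probability when $m\ge Ck\ln(en/k)$ [7, Chapter 9]. With $\varepsilon=2\|\nu\|_2$, we then have $\bar\kappa\le2$. So Theorem 3.4 covers the Euclidean mean with $\gamma=0.1$, with $k$ an absolute multiple of $s$. It gives uniform recovery from $O(s\ln(en/s))$ measurements for all $\beta\in[0,1]$ simultaneously. The noise constant in (3.11) does not involve $\beta$, whereas that of [12] increases with $\beta$. We have not optimized the numerical constants.

**Remark 3.7.** Lemmas 3.1–3.3 use no property of the weights other than $\alpha_j>0$. The forgetting factor may therefore vary adaptively in $(0,1]$. The support bound also applies to the basic greedy inverse scale space iteration [10], in which $\alpha_p$ is the shortest step that brings a new entry of $\rho^p$ to modulus one. There $\lambda_p=1$, and (3.4) holds with $(\Lambda,\eta)=(1,0)$.

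## 4. Worst-case analysis

In this section $0<\beta\le1$, $\nu=0$ and $\varepsilon=0$, and the rule is (2.2). For $K>1$, define
$$\mathcal R(K)=\sup\frac{|V^p|}{s}.$$
The supremum is over all $1\le s\le k$, all matrices with $\delta_k<1$ and $\kappa\le K$, all $s$-sparse signals, and all iterations of DTAM.

### 4.1. A family of test problems

The signal below has one very small entry, which the accumulated gradient is slow to detect. Meanwhile, its residual pushes wrong indices over the threshold one after another.

Let $d\ge k$ and let $z\in\mathbb R^d$ have positive entries. Let $H=\{1,\dots,h\}$ with $h\ge1$, and let $J\subseteq\{h+1,\dots,d\}$ be a nonempty set on which $z$ is constant. Put
$$\delta_0=\frac{\|z_{\overline H}\|_2}{\|z\|_2},\qquad
v=\sqrt{\frac{1-\delta_0}2}\,\frac{z_H}{\|z_H\|_2}+\sqrt{\frac{1+\delta_0}2}\,\frac{z_{\overline H}}{\|z_{\overline H}\|_2},\qquad
Q=(1-\delta_0)I+2\delta_0vv^T.$$
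The unit vector $v$ is positive and is constant on $J$. The eigenvalues of $Q$ are $1\pm\delta_0$, and direct multiplication gives $Qz_H=(1-\delta_0^2)z$. For small $\sigma>0$, define
$$A=\begin{pmatrix}Q^{1/2}&\sigma Q^{1/2}\mathbf e_J\\0&1\end{pmatrix},\qquad
x=\begin{pmatrix}z_H/(1-\delta_0^2)\\\sigma\end{pmatrix}. \tag{4.1}$$
Then $x$ is $(h+1)$-sparse. As $\sigma\to0$,
$$\delta_k\le\delta_0+O(\sigma),\qquad\limsup\kappa\le\frac{1+\delta_0}{1-\delta_0}<\frac{4\|z\|_2^2}{\|z_H\|_2^2}. \tag{4.2}$$

**Lemma 4.1.** *Suppose that $z$ is nonincreasing and that $J=\{i_0,\dots,i_1\}$ is a maximal run of equal entries with $h<i_0\le q(z_1,\dots,z_k)$. For all sufficiently small $\sigma$, and however ties are broken, DTAM applied to (4.1) reaches an iteration with*
$$|V^p|\ge\min\{i_1,k+1\}.$$

**Proof.** The first $d$ entries of $r^0=A^TAx$ form the vector $z+\sigma^2Q\mathbf e_J$, which is constant on $J$. The last entry is $O(\sigma)$.

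Let $H\subseteq T\subseteq\{1,\dots,d\}$ and suppose $U=J\setminus T\ne\emptyset$. The least-squares solution on $T$ is
$$\frac{z_H}{1-\delta_0^2}+\sigma^2(\mathbf e_{J\cap T}+c_Tv_T),\qquad
c_T=\frac{2\delta_0v^T\mathbf e_U}{1-\delta_0+2\delta_0\|v_T\|_2^2}>0. \tag{4.3}$$
Indeed, the first $d$ entries of the negative gradient at this point are
$$\sigma^2Q(\mathbf e_U-c_Tv_T)=\sigma^2(1-\delta_0)(\mathbf e_U+c_Tv_{\overline T}), \tag{4.4}$$
and these vanish on $T$. The last entry of the negative gradient is $O(\sigma)$. The residual has norm at least $\sigma$, so DTAM does not stop at this point.

Now let $1\le p\le d$, and suppose that $S^1\subseteq\dots\subseteq S^p$ are all sets of this kind. Summing (4.4) gives
$$\beta^{-p}r^p=(z,0)+O(\sigma), \tag{4.5}$$
which also holds for $p=0$. Moreover, the entries of $r^p$ on $J\setminus S^p$ are equal. They exceed those on $J\cap S^p$ by at least $(1-\delta_0)\sigma^2$.

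The condition $q\ge i_0$ consists of finitely many strict inequalities between continuous functions, so it persists under the perturbation (4.5). For small $\sigma$, the indices below $i_0$ carry the largest magnitudes, those in $J$ come next, and $d+1$ comes last. Hence $\Omega^p$ contains $\{1,\dots,i_0-1\}$ and at least one index of $J\setminus S^p$. It does not contain $d+1$, because $k\le d$.

By induction, each iteration adds a new index of $J$, until either $\{1,\dots,i_1\}\subseteq V^p$ or $|V^p|>k$. This takes at most $d$ iterations, so one sufficiently small $\sigma$ serves for all of them. ∎

All coefficients of (4.3) on $T$ are positive, so the convention in Remark 2.6 does not affect these examples. They can also be made underdetermined by taking the direct sum of $A$ with a wide matrix whose restricted isometry constant of order $k$ is at most $\delta_0$. The added entries of $r^p$ remain zero.

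### 4.2. Symmetric norms

**Theorem 4.2.** *Let $f$ be a symmetric norm and let $\gamma,\beta\in(0,1]$. For every $K>1$,*
$$\frac K{18}\,\Lambda_f\!\left(\frac3{\sqrt K}\right)^2\ \le\ \mathcal R(K)\ \le\ 2050\,K\,\Lambda_f\!\left(\frac1{12\sqrt K}\right)^2.$$
*In particular, $\mathcal R(K)$ is finite for all $K$ if and only if $\Lambda_f(\eta)$ is finite for all $\eta>0$.*

**Proof.** For the upper bound, let $\eta=1/(12\sqrt K)$. We may assume that $\Lambda_f(\eta)$ is finite, and take any $\Lambda>\Lambda_f(\eta)$. The constant in Theorem 3.4 satisfies $B\le1024\Lambda^2K$. If $k\ge(B+1)s$, then $|V^p|\le Bs$. Otherwise,
$$|V^p|\le2k<2(B+1)s\le2050\Lambda^2Ks.$$
Let $\Lambda$ decrease to $\Lambda_f(\eta)$.

For the lower bound, put $\eta=3/\sqrt K$.

**Case 1:** $\Lambda_f(\eta)>1$. Take $1\le\Lambda<\Lambda_f(\eta)$ and a vector $z'$ violating (2.3), with its zero entries removed. Put
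$$\lambda=z'_{q(z')},\qquad H=\{i:z'_i>\Lambda\lambda\},\qquad h=|H|.$$
Then $\|z'_H\|_2>\eta\|z'\|_2$. Form a nonincreasing vector $z$ by inserting $\lfloor\|z'_H\|_2^2/(\eta\lambda)^2\rfloor$ further copies of $\lambda$. Let $k=d$ be its length, and let $J=\{i_0,\dots,i_1\}$ be its run of entries equal to $\lambda$.

We have $h<i_0\le q(z')$ and $f(z)\ge f(z')$. The two vectors agree before position $i_0$, so $q(z)\ge i_0$. Also, $\|z\|_2^2<2\|z_H\|_2^2/\eta^2$. By (4.2), the matrix (4.1) therefore has $\kappa<8/\eta^2<K$ for small $\sigma$. Lemma 4.1 gives an iteration with
$$|V^p|\ge|J|>\frac{\|z_H\|_2^2}{\eta^2\lambda^2}\ge\frac{h\Lambda^2K}9.$$
Since $s=h+1\le2h$, we obtain $\mathcal R(K)\ge\Lambda^2K/18$. Let $\Lambda$ increase to $\Lambda_f(\eta)$.

**Case 2:** $\Lambda_f(\eta)=1$. Since $\mathcal R(K)\ge1$, we may assume $K\ge8$. In (4.1) take
$$k=d=\lfloor K/4\rfloor,\qquad H=\{1\},\qquad J=\{2,\dots,d\},\qquad z=(1,b,\dots,b).$$
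The difference $r_1^0-r_2^0$ is continuous in $b$ and equals $1-b+O(\sigma^2)$, uniformly for $b\in[1/2,2]$. So we can choose $b=1+O(\sigma^2)$ with $r_1^0-r_2^0=\sigma^3$.

Index $1$ is then selected at iteration $0$. The calculations (4.3)–(4.5) do not require $z$ to be ordered, and they hold uniformly in $b$. As long as $J\not\subseteq S^p$, they give, for $p\ge1$,
$$r_i^p-r_1^p\ge(1-\delta_0)\sigma^2-\sigma^3>0\qquad(i\in J\setminus S^p).$$
Thus the largest entries of $r^p$ are those on $J\setminus S^p$, while $d+1$ is not selected. Eventually $V^p=\{1,\dots,d\}$. By (4.2), $\kappa<4d\le K$ for small $\sigma$. Since $s=2$, we get $\mathcal R(K)\ge d/2\ge K/16$. ∎

### 4.3. Smooth means and power means

For some means the failure occurs on matrices arbitrarily close to an isometry.

**Theorem 4.3.** *Let $\beta,\gamma\in(0,1]$ and $\delta\in(0,1)$. Suppose that one of the following holds:*

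*(a) $f$ is a smooth mean (2.5);*

*(b) $f=\|\cdot\|_\ell$ with $1\le\ell<2$;*

*(c) $f=\|\cdot\|_2$ and $\gamma^2>1-\delta^2$.*

*Then, for every sufficiently large $k$, there are a matrix with $\delta_k\le\delta$ and a 2-sparse signal for which DTAM reaches $|V^p|>k$.*

**Proof.** Choose $\delta_0\in(0,\delta)$, with $1-\delta_0^2<\gamma^2$ in case (c). In (4.1) take $d=k+1$, $H=\{1\}$, $J=\{2,\dots,k+1\}$ and
$$z=\left(\sqrt{1-\delta_0^2},\ \frac{\delta_0}{\sqrt k},\dots,\frac{\delta_0}{\sqrt k}\right).$$
Let $\hat z$ be $(z_1,\dots,z_k)$ normalized in the Euclidean norm. As $k\to\infty$, we have $\hat z_1\to\sqrt{1-\delta_0^2}$ and $\|\hat z\|_\ell\to\infty$ for $1\le\ell<2$.

The ratio $f(\hat z_{[1]})/f(\hat z)$ therefore tends to zero in case (b), and also in case (a) by Lemma 2.5. In case (c) it tends to $\sqrt{1-\delta_0^2}<\gamma$. So $q(\hat z)\ge2$ and $z_1>z_2$ for large $k$. Apply Lemma 4.1 and (4.2). ∎

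**Corollary 4.4.** *Let $0<\beta\le1$, $0<\gamma<1$ and $K>1$. Then $\mathcal R(K)$ is as given in Table 1. For $2<\ell<\infty$, the implied constants depend only on $\ell$ and $\gamma$. In the other two finite cases they are absolute.*

**Proof.** For the unbounded cases, apply Theorem 4.3 with $\delta=(K-1)/(K+1)$, for which $\sqrt{1-\delta^2}=2\sqrt K/(K+1)$.

For the finite cases, use Theorem 4.2 and Lemma 2.4. Both values of $\Lambda_f$ in Theorem 4.2 equal $1$ if $\ell=\infty$, or if $\ell=2$ and $\gamma\le1/(12\sqrt K)$. If $2<\ell<\infty$, then (2.4) and $\Lambda_f\ge1$ show that both have order $K^{1/(\ell-2)}$. Hence $\mathcal R(K)$ has order $K^{1+2/(\ell-2)}=K^{\ell/(\ell-2)}$. ∎

**Remark 4.5.** Memory makes even a fixed selection size unsafe. Lemma 4.1 uses only that $q\ge i_0$ near the given vector. The conclusion of Theorem 4.3 therefore also holds for the rule that takes the two largest entries, while the rule that takes one is covered by Theorem 3.4. Without memory, the two-entry rule is generalized OMP, which needs only $O(s)$ indices under an absolute RIP bound [13].

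**Remark 4.6.** A smooth mean can be repaired by applying it to squared entries. For $\tilde f(z)=f(z\circ z)$, Lemma 2.5 and the minimality of $q$ give $\|z_{[q-1]}\|_2^2\le C_f\gamma\|z\|_2^2$. The resulting rule is $(1,\sqrt{C_f\gamma})$-balanced, so it meets the rule condition of Theorem 3.4 when $36C_f\gamma\bar\kappa<1$.

## 5. Conclusions

Whether DTAM adapts to an unknown sparsity level without pruning is decided by its mean. For sufficiently balanced rules, it recovers every sparse signal with $O(\kappa s)$ indices, whatever the forgetting factor. Among power means the transition occurs at exponent two, and above it the worst-case number of indices has order $\kappa^{\ell/(\ell-2)}s$. The symmetric smooth means behave like the $\ell_1$-norm and can exhaust the budget on a 2-sparse signal.

The recovery guarantee requires a budget larger than the true sparsity, so it does not replace the analysis of [12] for $k=s$. The lower bounds show that pruning becomes necessary. They do not assert that recovery fails afterwards.
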